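# A short proof of concentration for rank-based correlation estimates in mixed ordinal data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlations among ordinal and continuous variables can be estimated under a latent Gaussian copula model by inverting Kendall's $\tau$. Quan, Booth and Wells (2018) gave a concentration inequality for this estimator. We give a short proof based on one observation: two latent values fall in different categories exactly when half their gap exceeds the distance from their midpoint to the nearest cut-off. This controls both the slope of the bridge function and the effect of estimating the cut-offs, without differentiating any trivariate normal integral. The resulting bound does not depend on the number of levels, and it implies the original inequality with its original constants.

*Keywords:* Bridge function, concentration inequality, Gaussian copula model, Kendall's $\tau$, mixed data, ordinal data

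## 1 Introduction

Surveys and biomedical studies often record ratings or grades alongside continuous measurements. A latent Gaussian copula model describes their dependence by one correlation matrix, and entrywise error bounds for that matrix underlie graph estimation in high dimensions. A common estimator inverts the *bridge function*, which expresses Kendall's $\tau^a$ in terms of the latent correlation.

For $d$ continuous variables and $n$ observations, the rate $\sqrt{(\log d)/n}$ for rank-based estimators is due to Liu et al. (2012) and Xue and Zou (2012). Fan et al. (2017) extended it to binary variables, and Quan, Booth and Wells (2018, Theorem 3.1) to $p$-level ordinal variables paired with continuous ones. Yoon et al. (2020) treated truncated variables by a chain-rule argument that also simplifies the binary case. Dey and Zipunnikov (2022) proved invertibility of further ordinal bridge functions and asymptotic normality, referring to Quan et al. for the ordinal–continuous bridge function. Feng and Ning (2019) and Göbler et al. (2024) analyzed other estimators for ordinal data.

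The only earlier proof of the theorem of Quan et al. that we know is their own. It writes the bridge function as a sum of trivariate normal probabilities, differentiates these in the correlation and in every cut-off, and uses a Mills ratio argument. It also needs an event on which the estimated cut-offs stay bounded.

We keep the overall plan of Fan et al. (2017): bound the slope, control the cut-offs, and apply Hoeffding's inequality. The calculations just listed are replaced by two properties of the distance from a point to a set of cut-offs. Adding cut-offs can only decrease this distance, which bounds the slope. Moving every cut-off by at most $\varepsilon$ changes it by at most $\varepsilon$, which bounds the plug-in error. We are not aware of an earlier use of this device for bridge functions.

Section 2 reviews the model and three classical facts. Section 3 states the lemmas and the theorem, and Section 4 discusses the assumptions. All proofs are in the Appendix, and none uses a result of Quan et al.

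## 2 Background

### 2.1 The latent Gaussian copula model

We state the model on the Gaussian scale.

**Definition 1** (Latent Gaussian copula model). Let $(U_1,\dots,U_d)\sim N(0,\Sigma)$, where $\Sigma=(\sigma_{jk})$ has unit diagonal. For $j\le d_1$ the observed variable is ordinal,
$$X_j=\#\{1\le l\le p-1: U_j>\Delta_j^l\},\qquad -\infty=\Delta_j^0\le\Delta_j^1\le\dots\le\Delta_j^p=\infty .$$
For $j>d_1$ it is continuous, with $U_j=f_j(X_j)$ for an unknown increasing $f_j$.

Equal or infinite cut-offs are allowed, so the number of levels may vary with $j$. The data are $n\ge2$ independent copies $(X_{i1},\dots,X_{id})$, with $d\ge2$.

### 2.2 Kendall's rank correlation and the bridge function

Fix $j<k$. Let $(U,V)$ and $(U',V')$ be independent standard bivariate normal pairs with correlation $r\in[-1,1]$. Form $X,X'$ from $U,U'$ using the cut-offs of variable $j$, and $Y,Y'$ from $V,V'$ using those of variable $k$. A continuous variable is left unchanged, since only its ordering matters. The bridge function is
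$$F(r)=\mathbb E\big[\operatorname{sign}(X-X')\operatorname{sign}(Y-Y')\big]. \tag{1}$$
It is continuous, by dominated convergence after writing $V=rU+\sqrt{1-r^2}\,\xi$ with $\xi$ an independent standard normal, and likewise for $V'$. Kendall's statistic
$$\hat\tau_{jk}=\binom n2^{-1}\sum_{i<i'}\operatorname{sign}(X_{ij}-X_{i'j})\operatorname{sign}(X_{ik}-X_{i'k})$$
has mean $F(\sigma_{jk})$.

### 2.3 Three classical facts

Write $\Phi,\phi$ for the standard normal distribution function and density, and $\Phi_2,\phi_2$ for their bivariate versions. Plackett's (1954) identity, in integrated form, is
$$\Phi_2(a,b;s)-\Phi_2(a,b;r)=\int_r^s\phi_2(a,b;\rho)\,d\rho,\qquad -1\le r\le s\le 1, \tag{2}$$
where $\phi_2=0$ if $a$ or $b$ is infinite.

Hoeffding's (1963) inequality for a U-statistic of order two with kernel in $[-1,1]$ gives, for $x>0$,
$$\mathbb P\big(|\hat\tau_{jk}-F(\sigma_{jk})|\ge x\big)\le 2e^{-\lfloor n/2\rfloor x^2/2}\le 2e^{-nx^2/8}. \tag{3}$$

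If $G_n$ is the empirical distribution function of $n$ independent draws from $G$, the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives, for $x>0$,
$$\mathbb P\Big(\sup_u|G_n(u)-G(u)|\ge x\Big)\le 2e^{-2nx^2}. \tag{4}$$

## 3 Methodology

### 3.1 Correlation between two ordinal variables

This case is needed only so that the uniform bound covers the whole matrix.

**Lemma 3.1** Let both variables be ordinal, and put $h(r)=\Phi_2(\Delta_j^1,\Delta_k^1;r)$. For $-1\le r\le s\le1$,
$$F(s)-F(r)\ge h(s)^2-h(r)^2 .$$

### 3.2 Correlation between an ordinal and a continuous variable

In the main case, a single cut-off bounds the slope on all of $[-1,1]$.

**Lemma 3.2** Let variable $j$ be ordinal with a finite cut-off $a$, and let variable $k$ be continuous. For $-1\le r\le s\le1$,
$$F(s)-F(r)\ge \frac{\sqrt2}{\pi}\,e^{-a^2}(s-r).$$
If both variables are continuous, the same holds with $a=0$.

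### 3.3 The rank-based estimate

The cut-offs are estimated by
$$\hat\Delta_j^l=\Phi^{-1}\Big(\frac1n\sum_{i=1}^n I(X_{ij}\le l-1)\Big)\in[-\infty,\infty].$$
Let $\hat F$ be the function (1) with these values used as fixed cut-offs. Appendix A6 checks that (1) agrees with the closed forms of Quan et al.

Their estimate is the solution of $\hat F(r)=\hat\tau_{jk}$. A solution need not exist, so we follow Yoon et al. (2020) and take any
$$\hat r_{jk}\in\operatorname*{arg\,min}_{-1\le r\le1}|\hat F(r)-\hat\tau_{jk}| .$$
This includes their estimate whenever it is defined.

Put $\varepsilon_j=\max_l|\Phi(\hat\Delta_j^l)-\Phi(\Delta_j^l)|$ for an ordinal variable and $\varepsilon_j=0$ for a continuous one.

**Lemma 3.3** For every sample and every $r\in[-1,1]$,
$$|\hat F(r)-F(r)|\le4\varepsilon_j+4\varepsilon_k .$$

### 3.4 Theoretical results

*Assumption 1:* For some $\delta\in(0,1]$, $|\sigma_{jk}|\le1-\delta$ whenever $j\ne k$ are both ordinal.

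*Assumption 2:* For some $M>0$, $|\Delta_j^1|\le M$ for every ordinal $j$.

**Theorem 3.1** Under Assumptions 1 and 2 there is a constant $L$, depending only on $M$ and $\delta$, such that for all $p$, all $j<k$ and all $t>0$,
$$\mathbb P\big(|\hat r_{jk}-\sigma_{jk}|\ge t\big)\le 6\exp\Big(-\frac{nt^2}{288L^2}\Big). \tag{5}$$
With probability greater than $1-d^{-1}$,
$$\max_{j<k}|\hat r_{jk}-\sigma_{jk}|<38L\sqrt{\frac{\log d}{n}} . \tag{6}$$
If only pairs containing a continuous variable are considered, Assumption 1 can be dropped and one can take $L=\pi e^{M^2}/\sqrt2$. More generally, (5) holds for a given pair with any $L$ such that
$$|r-\sigma_{jk}|\le L\,|F(r)-F(\sigma_{jk})|\qquad\text{for all } r\in[-1,1]. \tag{7}$$

The original inequality involves a Lipschitz constant $L_1$ of $\Phi^{-1}$ on $[\Phi(-2M),\Phi(2M)]$ and a Lipschitz constant $L_4$ of the inverse bridge function. For ordinal–continuous pairs, $L_4$ exists by Lemma 3.2. For two ordinal variables, read $L_4=L$.

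**Corollary 3.1** (Quan et al., 2018, Theorem 3.1) In the setting of Theorem 3.1, for any such $L_1,L_4$, every $p$ and every $t>0$,
$$\begin{aligned}\mathbb P\big(|\hat r_{jk}-\sigma_{jk}|>t\big)\le{}&4\exp\Big(-\frac{2M^2n}{L_1^2}\Big)+2\exp\Big(-\frac{nt^2}{2L_4^2}\Big)\\&+2\exp\Big(-\frac{nt^2\pi}{48^2L_1^2L_4^2}\Big)+2\exp\Big(-\frac{nt^2\pi}{24^2L_1^2L_4^2}\Big),\end{aligned}$$
and the first two terms may be omitted. Moreover, $\max_{j<k}|\hat r_{jk}-\sigma_{jk}|<38L\sqrt{\log(dp)/n}$ with probability greater than $1-d^{-1}$.

## 4 Conclusion and Discussion

For ordinal–continuous pairs, the whole proof of Theorem 3.1 is A2, A3 and the first two steps of A4. It evaluates one integral, a convolution of two normal densities. The slope is needed only at the true cut-offs, and cut-off errors are measured on the probability scale. Empty categories and infinite estimated cut-offs therefore need no separate treatment.

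Inequality (4) serves only to remove the dependence on $p$. Hoeffding's inequality for each of the $p-1$ sample proportions would give (5) with $4p-2$ in place of $6$. That already yields the rate $\sqrt{\log(dp)/n}$.

Quan et al. write $\delta\ge0$ in their first assumption. We allow $\delta=0$ for ordinal–continuous pairs, which are the subject of their theorem. For two ordinal variables, $\delta>0$ cannot be dropped. To see this, take cut-offs $a\in\{-2,-1\}$ for one variable and $b\in\{1,2\}$ for the other, and add an independent continuous variable, so that $d=3$. Then
$$0\le\Phi(a)-\Phi_2(a,b;\sigma)\le\mathbb P(V-U>2)\le e^{-1/(1-\sigma)} .$$
The laws of the sample under $\sigma=1-n^{-1/4}$ and $\sigma=1-2n^{-1/4}$ are thus at total variation distance $O(ne^{-n^{1/4}/2})$, which tends to zero. For large $n$, no estimator has error $O(n^{-1/2})$ with probability above $2/3$ under both.

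## Appendix

### A1. Proof of Lemma 3.1

We quantify the classical argument that Kendall's $\tau$ respects the concordance order (Tchen, 1980; see Mesfioui and Tajar, 2005, for discrete variables).

Let $Q(r,u)$ be the expectation in (1) when $(U,V)$ has correlation $r$ and $(U',V')$ has correlation $u$. Then $Q$ is symmetric and $F(r)=Q(r,r)$. Given $(X',Y')=(l,m)$, the product of signs equals
$$\big[1-I(U\le\Delta_j^l)-I(U\le\Delta_j^{l+1})\big]\big[1-I(V\le\Delta_k^m)-I(V\le\Delta_k^{m+1})\big].$$
Its expectation is a term free of $r$ plus four values of $\Phi_2(\cdot,\cdot\,;r)$, each nondecreasing in $r$ by (2). The case $l=m=0$ has probability $h(u)$, and one of its four values is $h(r)$. Hence
$$Q(s,u)-Q(r,u)\ge h(u)\,[h(s)-h(r)].$$
Add the cases $u=s$ and $u=r$, and use $Q(r,s)=Q(s,r)$. ∎

### A2. Proof of Lemma 3.2

A number $c$ lies strictly between $u$ and $u'$ if and only if
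$$\Big|\frac{u+u'}2-c\Big|<\frac{|u-u'|}2 . \tag{8}$$
We pass to differences, as in the classical arcsine formula for $\tau$ (Kruskal, 1958), but also keep the sum. Put
$$S=\frac{U+U'}{\sqrt2},\qquad D=\frac{U-U'}{\sqrt2},\qquad W=\frac{V-V'}{\sqrt2},\qquad T=\min_l|S-\sqrt2\Delta_j^l| ,$$
with $T=0$ if variable $j$ is continuous. The pair $(D,W)$ is standard bivariate normal with correlation $r$. The variable $S\sim N(0,1)$ is uncorrelated with both, hence independent of $(D,W)$.

By (8), almost surely $X\ne X'$ exactly when $|D|>T$. Conditioning on $T$ and using the symmetry $(D,W)\mapsto(-D,-W)$ gives
$$F(r)=\mathbb E\big[I(|D|>T)\operatorname{sign}(DW)\big]=\mathbb E\big[4\Phi_2(-T,0;r)-2\Phi(-T)\big].$$
The law of $T$ does not involve $r$. So by (2) and Tonelli's theorem,
$$F(s)-F(r)=\int_r^s4\,\mathbb E\,\phi_2(-T,0;\rho)\,d\rho .$$

Let $g_v$ be the $N(0,v)$ density. Then $\phi_2(x,0;\rho)=\phi(0)g_{1-\rho^2}(x)$, which decreases in $|x|$. Since $T\le|\sqrt2a-S|$, the integrand is at least
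$$4\phi(0)\,\mathbb E\,g_{1-\rho^2}(\sqrt2a-S)=4\phi(0)\,g_{2-\rho^2}(\sqrt2a)=\frac{2\,e^{-a^2/(2-\rho^2)}}{\pi\sqrt{2-\rho^2}}\ge\frac{\sqrt2}{\pi}e^{-a^2}.\qquad∎$$

### A3. Proof of Lemma 3.3

Hold the sample fixed. Let $\tilde X,\tilde X',\tilde Y,\tilde Y'$ be formed from the same $U,U',V,V'$ using the estimated cut-offs. Suppose variable $j$ is ordinal, and put
$$m=\frac{\Phi(U)+\Phi(U')}2,\qquad w=\frac{|\Phi(U)-\Phi(U')|}2 .$$
Since $\Phi(U)$ and $\Phi(U')$ are independent uniforms, $(m,w)$ has density $4$ on the triangle $0<w<\min(m,1-m)$. By (8), almost surely
$$X\ne X'\iff w>\min_l|m-\Phi(\Delta_j^l)|,\qquad \tilde X\ne\tilde X'\iff w>\min_l|m-\Phi(\hat\Delta_j^l)| .$$
The two minima differ by at most $\varepsilon_j$, so $w$ falls between them with probability at most $4\varepsilon_j$. Each of $\operatorname{sign}(X-X')$ and $\operatorname{sign}(\tilde X-\tilde X')$ is either $0$ or $\operatorname{sign}(U-U')$. Therefore
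$$\mathbb E\big|\operatorname{sign}(X-X')-\operatorname{sign}(\tilde X-\tilde X')\big|\le4\varepsilon_j .$$
This is trivial for a continuous variable, and the same bound holds for variable $k$ with $\varepsilon_k$. The lemma follows from (1), because $|xy-\tilde x\tilde y|\le|x-\tilde x|+|y-\tilde y|$ for numbers in $[-1,1]$. ∎

### A4. Proof of Theorem 3.1

We omit the subscripts on $\hat r$, $\hat\tau$ and $\sigma$.

*Step 1: (7) implies (5).* Let $\eta=|\hat\tau-F(\sigma)|+4\varepsilon_j+4\varepsilon_k$. By the definition of $\hat r$ and Lemma 3.3,
$$|\hat F(\hat r)-\hat\tau|\le|\hat F(\sigma)-\hat\tau|\le\eta .$$
Using (7) and Lemma 3.3 again,
$$L^{-1}|\hat r-\sigma|\le|F(\hat r)-\hat F(\hat r)|+|\hat F(\hat r)-\hat\tau|+|\hat\tau-F(\sigma)|\le2\eta .$$
So $|\hat r-\sigma|\ge t$ forces one of the three terms of $\eta$ to be at least $x=t/(6L)$. Each of these events has probability at most $2e^{-nx^2/8}$. For the first, this is (3). For the other two it follows from (4), because $\Phi(\hat\Delta_j^l)$ is the empirical distribution function of the latent sample $U_{1j},\dots,U_{nj}$ at $\Delta_j^l$. Adding the three bounds gives (5).

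*Step 2: the uniform bound, and pairs with a continuous variable.* Take $t=38L\sqrt{(\log d)/n}$ in (5) and sum over at most $d^2/2$ pairs. Since $38^2>5\cdot288$, the total is at most $3d^{-3}<d^{-1}$. Thus (5) implies (6). For pairs containing a continuous variable, Lemma 3.2 and Assumption 2 give (7) with $L=\pi e^{M^2}/\sqrt2$. This completes the proof for such pairs.

*Step 3: two ordinal variables.* Let $c>0$ be the minimum of the positive continuous function $2\Phi_2(a,b;\rho)\phi_2(a,b;\rho)$ over $|a|,|b|\le M$ and $|\rho|\le1-\delta/2$. By (2) and Assumptions 1 and 2, $h^2$ is nondecreasing and has derivative at least $c$ within distance $\delta/2$ of $\sigma$. Since $|r-\sigma|\le2$, Lemma 3.1 gives
$$|F(r)-F(\sigma)|\ge c\min\{|r-\sigma|,\delta/2\}\ge\frac{c\delta}4|r-\sigma| .$$
So (7) holds for all pairs with $L=\max\{\pi e^{M^2}/\sqrt2,\ 4/(c\delta)\}$. ∎

### A5. Proof of Corollary 3.1

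Condition (7) holds with $L=L_4$. Put $y=\exp\{-nt^2/(1152L_4^2)\}$. By (5), the probability is at most $\min\{1,6y^4\}\le4y$.

The derivative of $\Phi^{-1}$ is everywhere at least $\sqrt{2\pi}$, so $L_1^2\ge2\pi$. As $1152=2\cdot24^2$, each of the last two terms of the stated bound is at least $2y$. The final assertion follows from (6). ∎

### A6. Closed forms of the bridge function

These formulas are not used above. They confirm that our estimator is that of Quan et al. For $X,X'\in\{0,\dots,p-1\}$,
$$\sum_{l=1}^{p-1}\big[I(X<l,X'\le l)-I(X'<l,X\le l)\big]=\max(X,X'+1)-\max(X+1,X')=\operatorname{sign}(X'-X).$$
Multiply by $\operatorname{sign}(V'-V)$, take expectations, and use the exchangeability of the two copies. This gives their ordinal–continuous formula,
$$F(r)=\sum_{l=1}^{p-1}\Big[4\,\mathbb P(U\le\Delta_j^l,\ U'\le\Delta_j^{l+1},\ V<V')-2\Phi(\Delta_j^l)\Phi(\Delta_j^{l+1})\Big].$$

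For ternary variables, $\operatorname{sign}(X'-X)=I(X\le1\le X')-I(X'\le1\le X)$. Multiplying by the same identity for $Y$ and taking expectations gives their ternary–ternary formula,
$$F(r)=2\,\mathbb P(X\le1,Y\le1)\,\mathbb P(X\ge1,Y\ge1)-2\,\mathbb P(X\le1,Y\ge1)\,\mathbb P(X\ge1,Y\le1).$$
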